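# Impulse control of a firm with random jumps and proportional costs: when noise replaces the fixed cost

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper asks when a firm that pays no fixed charge for a recapitalisation still has an optimal impulse strategy. The framework comes from R. Amami [1]. The firm runs a technology $\xi_t$ and its log-value $Y_t$ diffuses. At times $\tau_0\le\tau_1\le\cdots$ it changes technology or recapitalises. It selects the law $r_n$ of the jump, not the jump itself. With profit $f$, cost $c$ and discount rate $\beta>0$, the strategy $\alpha=(\tau_n,r_n)$ earns
$$k(\alpha)=\int_0^\infty e^{-\beta t}f(\xi_t,Y_t)\,dt-\sum_n e^{-\beta\tau_n}c(r_n).\tag{1}$$

Here a recapitalisation of mean $m$ costs $\lambda|m|$, and its variance is $o(|m|)$ for small $m$. The firm can therefore remove execution risk at no extra cost by splitting its orders. One expects the optimal control to be singular, so that in general no impulse strategy is optimal.

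Our main contribution is to determine exactly the jump laws for which this expectation is wrong. Apply finitely many recapitalisations of positive mean, each chosen in view of the earlier results, and let $S$ be the total displacement. The criterion is
$$(G_\gamma)\qquad\text{for every }\varepsilon>0,\text{ some such }S\text{ satisfies }\ \mathbb E[S_+^\gamma]<\varepsilon\,\mathbb P(S\le-1).$$

We work under three hypotheses. The first is compactness of a state-independent set of jump laws, with positive costs for technology changes. The second is the divisibility of orders just described. The third, needed only for necessity, bounds overshoots and makes a technology change dearer than the displacement it causes.

For a uniformly elliptic diffusion on the line with bounded Lipschitz coefficients, an optimal strategy exists for every bounded Borel profit **if and only if** $(G_2)$ holds in both directions. For bounded Lipschitz profits the criterion is $(G_3)$, and Hölder profits give the exponents in between. The criterion $(G_3)$ is also exact in every dimension for constant nondegenerate coefficients, $C_b^2$ profits and recapitalisations of one coordinate at a time (Theorem 4.7). When the criterion holds, a stationary strategy is optimal, and every optimal strategy avoids small orders.

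In these settings we obtain explicit thresholds for existence.

- If an order $a$ produces the jump $aZ$, with $Z$ bounded and of mean one, the condition is $\mathbb E(1-Z/\operatorname{ess\,sup}Z)^\gamma\ge1$.
- In particular, suppose that an order has the opposite of its intended effect with probability $\pi_0<1/2$. The condition is $\pi_0\ge1/4$ for $\gamma=2$, and $\pi_0\ge1/8$ for $\gamma=3$.
- For Gaussian jumps of mean $m$ and standard deviation $s_0|m|^\theta$, the condition is $1/2<\theta<1$, however small $s_0>0$ is.

Impulse control goes back to A. Bensoussan and J.-L. Lions [3], where a fixed cost keeps interventions from accumulating. J.-P. Lepeltier and B. Marchal [16] use a lower bound on the cost for the same purpose. S. Christensen [5], and C. Belak, S. Christensen and F. T. Seifried [2], give general characterisation and verification results through superharmonic functions.

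With proportional costs and exact execution, J. M. Harrison and M. I. Taksar [9] find that reflection is optimal for Brownian motion with convex holding costs. J. G. Dai and D. Yao [6] treat the cases with and without a fixed cost side by side.

R. Korn [12] studies impulses with random consequences through quasi-variational inequalities. K. L. Helmes, R. H. Stockbridge and C. Zhu construct the controlled process [10] and treat inventories with random supplies and a fixed charge [11]. Amami [1] proposes to do without the lower bound on the cost by imposing compactness and continuity on the jump kernels. We know of no earlier result in which execution noise turns a proportional-cost problem into an impulse problem.

The mechanism is as follows. At a point where the value function has slope $\lambda$, recapitalisations are fair bets. Overshooting that point by $t$ costs at most $Ct^\gamma$, while a large loss is cushioned because the profit is bounded below. Under $(G_\gamma)$ some sequence of bets would be strictly profitable, so no such point can exist. The criterion is a gambling problem in the sense of L. E. Dubins and L. J. Savage [8], whose bold play inspires our first example.

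Section 2 sets up the model. Section 3 gives a verification inequality and a one-sided estimate for the value function. Section 4 constructs the optimal strategy, proves the converse and works out the examples. Section 5 compares our hypotheses with those of [1] and [16].

## 2 Modelling

Let $U$ be a finite set of technologies and $W$ a $d$-dimensional Brownian motion. Between interventions, $\xi$ is constant and
$$dY_t=b(\xi_t,Y_t)\,dt+\sigma(\xi_t,Y_t)\,dW_t .$$
Write $Lv=\frac12\operatorname{tr}(\sigma\sigma^TD^2v)+b\cdot\nabla v$, and assume $\sigma\sigma^T\ge\sigma_0^2I$ with $\sigma_0>0$. We treat two settings. Each has an exponent $\gamma$ and a class $\mathcal P$ of profits, with its usual norm $\|f\|$.

- **(I)** $d=1$, the coefficients are bounded and Lipschitz, and $\gamma\in[2,3]$. The class $\mathcal P$ consists of the bounded Borel $f$ with $|f(i,x)-f(i,y)|\le C|x-y|^{\gamma-2}$. For $\gamma=2$ these are all bounded Borel functions.
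- **(II)** $d\ge1$, the coefficients depend only on the technology, $\gamma=3$ and $\mathcal P=C_b^2$.

Let $M$ be a set of probability laws on $\mathbb R$, and put
$$m(\nu)=\int z\,\nu(dz),\qquad q(\nu)=\int z^2\,\nu(dz),\qquad \nu w(x)=\int w(x+z)\,\nu(dz).$$
Let $M^\pm=\{\nu\in M:\pm m(\nu)>0\}$, and let $\check M$ be the image of $M$ under $z\mapsto-z$.

There are two kinds of actions. A *recapitalisation* adds a jump of law $\nu\in M$ to a chosen coordinate of $Y$ and costs $\lambda|m(\nu)|$, where $\lambda>0$. A *technology change* from $i$ is an element $r$ of a set $\mathcal T_i$ of laws on $U\times\mathbb R^d$. It draws the new technology and the jump, and costs $c(r)$. We view every action as a law on $U\times\mathbb R^d$ and set
$$rv(i,x)=\int v(j,x+z)\,r(dj,dz),\qquad \mathcal Mv=\sup_r\,(rv-c(r)).$$

**Hypothesis 1.** $M$ is weakly compact and contains $\delta_0$. The function $q$ is bounded on $M$, and $m(\nu)\neq0$ for $\nu\ne\delta_0$. Each $\mathcal T_i$ is weakly compact, possibly empty, and $c$ is continuous and positive on it.

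This hypothesis is always in force. It makes $m$ continuous and provides Borel maximisers for $\mathcal Mv$ when $v$ is bounded and continuous. The null action $\delta_0$ gives $\mathcal Mv\ge v$.

**Hypothesis 2.** $m$ takes arbitrarily small values of both signs, and $q(\nu)=o(|m(\nu)|)$ as $m(\nu)\to0$.

It follows that $q\le A|m|$ on $M$ for some constant $A$.

**Hypothesis 3.** (i) After enlarging $A$, we have $\int(\pm z-t)_+^3\,\nu(dz)\le A\,\nu\{\pm z\ge t\}$ for all $\nu\in M$ and $t>0$. (ii) Every technology change satisfies $c(r)>\lambda\int|z|\,r(dj,dz)$.

Let $(\upsilon_n)$ be independent uniform variables, independent of $W$. The outcome of the $n$-th action $r_n$ is a fixed Borel function of $(r_n,\upsilon_n)$ with conditional law $r_n$. Let $\mathcal F^n$ be the usual filtration of $W$, enlarged by $\upsilon_0,\dots,\upsilon_{n-1}$.

**Definition 2.1.** A strategy is a sequence $\alpha=(\tau_n,r_n)_{n\ge0}$, where the $\tau_n\in[0,\infty]$ are nondecreasing, $\tau_n$ is an $\mathcal F^n$-stopping time, and $r_n$ is an $\mathcal F^n_{\tau_n}$-measurable non-null action. It is *admissible* if $\tau_n\to\infty$ a.s. and its expected discounted cost is finite. We put $K(\alpha,i,x)=\mathbb E_{i,x}k(\alpha)$ and let $\rho(i,x)$ be its supremum over admissible strategies. An admissible strategy attaining $\rho(i,x)$ is *optimal*.

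Finitely many actions may occur at one instant, so a failed attempt can be corrected at once. We write $X_n$ for the state $(\xi,Y)$ just before the $n$-th action.

**Example 2.2 (random yield).** Let $Z$ be bounded with $\mathbb EZ=1$, and let $M$ consist of the laws of $aZ$ for $|a|\le\bar a$, where $\bar a>0$. All the conditions on $M$ above hold.

**Example 2.3 (Gaussian jumps).** Let $M=\{\mathcal N(m,s_0^2|m|^{2\theta}):|m|\le\bar m\}$, with $s_0,\theta,\bar m>0$. Hypothesis 2 holds exactly when $\theta>1/2$. Hypothesis 3(i) always holds. Indeed, the overshoot of $\mathcal N(m,s^2)$ above a level $t\ge m$ is stochastically smaller than $|\mathcal N(0,s^2)|$, and a level $t<m$ is exceeded with probability at least $1/2$.

## 3 Optimality criteria

### 3.1 A verification inequality

**Lemma 3.1.** *Let $v$ be bounded and Lipschitz, and let $g\ge0$ be bounded and Borel. Suppose that $v\in C^{1,1}$, or that $v$ is semiconcave and $v,f,g$ depend on $x$ only through $x_1$. Assume that $(\beta-L)v\ge f+g$ as measures, and that $\Delta(X,r):=v(X)+c(r)-rv(X)\ge0$. Then, for every strategy and every $n$,*
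$$v(i,x)\ge\mathbb E\Big[\int_0^{\tau_n}e^{-\beta t}(f+g)\,dt+\sum_{k<n}e^{-\beta\tau_k}\big(\Delta(X_k,r_k)-c(r_k)\big)+e^{-\beta\tau_n}v(X_n)\Big].\tag{2}$$
*Equality holds if $v\in C^{1,1}$ and $(\beta-L)v=f+g$ a.e. For admissible $\alpha$,*
$$v(i,x)\ge K(\alpha,i,x)+\mathbb E\int_0^\infty e^{-\beta t}g\,dt+\mathbb E\sum_ke^{-\beta\tau_k}\Delta(X_k,r_k).\tag{3}$$

**Proof.** Between interventions, apply the Itô–Krylov formula [13, Ch. 2] in the first case, and the Itô–Tanaka and occupation formulas in the second. At the $k$-th action, the conditional mean of the increment of $v$ is $c(r_k)-\Delta(X_k,r_k)$. Summing gives (2). Letting $n\to\infty$ gives (3). ∎

### 3.2 Properties of the value function

Adding a constant to $f$ does not change the optimal strategies, so we assume $f\ge1$ here and in Section 4.1. Primes denote derivatives along a fixed unit vector $e$. Suprema run over both $i$ and $x$.

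**Remark 3.2.** The operator $\mathcal M$ is built from translations, averages, subtraction of constants and suprema. It therefore preserves upper bounds on $v'$ and lower bounds on $v''$. For $t>0$ it also preserves the distributional inequality $v'-tv''\le P$. Indeed, this inequality says that $v(i,x+se)-Ps$ is a convex function of $e^{s/t}$ on every line.

**Proposition 3.3.** *For $f\in\mathcal P$ there are functions $u_n\in C^{1,1}$ and a constant $B$, depending only on the model and $\|f\|$, such that:*

*(a) $|u_n|,\ |\nabla u_n|,\ |D^2u_n|\le B$;*

*(b) $\sup(\mathcal Mu_n-u_n)\to0$;*

*(c) $(\beta-L)u_n\ge f$ a.e., with equality a.e. on $\{\mathcal Mu_n=u_n\}$;*

*(d) $u_n'-tu_n''\le\sup u_n'+Bt^{\gamma-1}$ a.e., for every $e$ and $t>0$.*

**Proof in setting (I).**

1\. Fix $i$ and a continuous $\omega$ with $0\le\omega\le\sup f/\beta$. Let $u$ be the value of the stopping problem with running profit $f$ and terminal reward $\omega$. Then $1/\beta\le u\le\sup f/\beta$.

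Let $Rf\in C^{1,1}$ be the gain from never stopping. Let $\varphi_+$ and $\varphi_-$ be the positive increasing and decreasing solutions of $L\varphi=\beta\varphi$. By S. Dayanik and I. Karatzas [7, Section 5], $(u-Rf)/\varphi_-$, as a function of $\varphi_+/\varphi_-$, is the smallest nonnegative concave majorant of $(\omega-Rf)/\varphi_-$. Hence, as measures,
$$u''\le h:=2\sigma^{-2}(\beta u-bu'-f),\quad\text{with equality on }\{u>\omega\}.\tag{4}$$
Integrate (4) with the factor $\exp\int2b/\sigma^2$. If $u'(x)>0$, then $u'\ge u'(x)/C-C$ on $[x-1,x]$. If $u'(x)<0$, then $u'\le u'(x)/C+C$ on $[x,x+1]$. Since $u$ is bounded, so is $u'$. Thus $|h|\le B_1$, with $B_1$ independent of $\omega$.

2\. A continuous function with a local support line at every point is convex. Otherwise it would exceed a chord, and the leftmost maximum point of the excess would have no such line.

Suppose $\omega''\ge-B_1$. Then $u+B_1x^2/2$ has local support lines on $\{u>\omega\}$ by (4), and on $\{u=\omega\}$ because $u\ge\omega$. So $|u''|\le B_1$.

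Put $\eta=1/n$. Map $v$ to the value $u$ obtained, in each technology, from $\omega=(1-\eta)\mathcal Mv$. This map is a contraction for the supremum norm. It preserves the closed set $\{0\le v\le\sup f/\beta,\ v''\ge-B_1\}$. Its fixed point $u=u_n$ satisfies (a). Property (b) follows from $u\ge(1-\eta)\mathcal Mu$. Property (c) follows from (4), because $\mathcal Mu=u$ implies $u>\omega$.

3\. By symmetry take $e=1$. By (a) and $f\in\mathcal P$, we have $|h(x)-h(y)|\le B|x-y|^{\gamma-2}$ after enlarging $B$. Let $P=\operatorname{ess\,sup}(u'-tu'')$. For a.e. $x\in\{u>\omega\}$, (4) gives
$$u'(x)-u'(x-t)\le\int_{x-t}^xh\le tu''(x)+Bt^{\gamma-1}.$$

Now let $u(x)=\omega(x)$, with $u$ twice differentiable at $x$. By Remark 3.2, a function $y\mapsto(1-\eta)Py+a+a_1e^{y/t}$ touches $\omega$, and hence $u$, from below at $x$. So $u'(x)-tu''(x)\le(1-\eta)P$. Altogether,
$$P\le\max\big(\sup u'+Bt^{\gamma-1},\,(1-\eta)P\big).$$
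Since $\sup u'\ge0$, this proves (d). ∎

**Proof in setting (II).** We use the equation for actions restricted to Poisson times (compare [15]) and a one-sided form of Bernstein's method (compare [4]).

1\. Let $R_{\beta+n}$ be the resolvent of $L$. It is convolution with a positive measure of mass $1/(\beta+n)$. The contraction $v\mapsto R_{\beta+n}(f+n\mathcal Mv)$ preserves the bounds $|v|,|\nabla v|\le\|f\|/\beta$ and $D^2v\ge-(\|f\|/\beta)I$. Its fixed point $u=u_n$ satisfies, in distributions,
$$(\beta-L)u=f+n(\mathcal Mu-u).\tag{5}$$
So $\operatorname{tr}(\sigma\sigma^TD^2u)$ is bounded above uniformly in $n$. With the lower bound on $D^2u$, this gives (a). Then (b) and (c) follow from (5).

2\. Fix $G$ with $0<G-\sup u'\le1$, and a large constant $\kappa$. Let $\Theta^*\ge0$ be the least number such that $-u''\le\kappa\sqrt{G-u'}+\Theta^*$ a.e. This inequality is equivalent to
$$u'-tu''\le G+\kappa^2t^2/4+t\Theta^*\quad\text{for all }t>0,\tag{6}$$
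so it also holds for $v=\mathcal Mu$.

Denote a mollification by a tilde. Put $p=G-\tilde u'$, $p_1=G-\tilde v'$ and $\phi=\tilde f-\beta\tilde u$. Then $p,p_1\ge G-\sup u'>0$, and $p,|\phi'|,|\phi''|\le C$. Equation (5) gives
$$(n-L)p=np_1-\phi',\qquad(n-L)p'=np_1'-\phi'',$$
and consequently
$$(n-L)\sqrt p=\frac{n(p+p_1)-\phi'}{2\sqrt p}+\frac{|\sigma^T\nabla p|^2}{8p^{3/2}}.$$

Let $\Theta=p'-\kappa\sqrt p$. We have $p+p_1\ge2\sqrt{pp_1}$ and $p_1'-\kappa\sqrt{p_1}\le\Theta^*$. Therefore, wherever $\Theta>0$,
$$(n-L)\Theta\le n\Theta^*+C-\frac{\kappa}{\sqrt p}\Big(\frac{\sigma_0^2\kappa^2}8-\frac C2\Big)\le n\Theta^*-1,$$
provided $\kappa$ is large in terms of $C$ and $\sigma_0$.

Evaluate this at maximum points of $\Theta-\varepsilon\sqrt{1+|x|^2}$ and let $\varepsilon\to0$. We get $\sup\Theta\le(\Theta^*-1/n)_+$. Removing the mollification gives $\Theta^*\le(\Theta^*-1/n)_+$, so $\Theta^*=0$. Letting $G\downarrow\sup u'$ in (6) proves (d). ∎

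Pass to a subsequence along which $u_n\to u$ in $C^1_{\rm loc}$. Then $u\in C^{1,1}$, $\mathcal Mu=u$ and $(\beta-L)u\ge f$. By (3), $u\ge\rho$.

**Proposition 3.4.** *In setting (I), $u=\rho$.*

**Proof.** Let $\eta=1/n$. Consider the strategy that applies a Borel maximiser of $\mathcal Mu_n$ whenever the state is in the closed set $\{u_n=(1-\eta)\mathcal Mu_n\}$. Put $a_0=\mathbb E\int_0^{\tau_0}e^{-\beta t}f\,dt$ and
$$a_{k+1}=\mathbb E\Big[\int_{\tau_k}^{\tau_{k+1}}e^{-\beta t}f\,dt-e^{-\beta\tau_k}c(r_k)\Big].$$
By (4), Itô's formula and summation by parts,
$$u_n(i,x)=\sum_k(1-\eta)^ka_k=\eta\sum_k(1-\eta)^k(a_0+\dots+a_k).$$
As $f\ge0$, the sum $a_0+\dots+a_k$ is at most the gain of the same strategy stopped after $k$ actions. So $u_n\le\rho$. ∎

**Proposition 3.5.** *Assume Hypothesis 2, and let $\pm e$ be a coordinate vector. Then $u'\le\lambda$ and, for $t\ge0$,*
$$\lambda t-u(i,x+te)+u(i,x)\le3\big(\lambda-u'(i,x)\big)t+Bt^\gamma.\tag{7}$$

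**Proof.** For a recapitalisation whose mean points along $e$, Taylor's formula gives
$$|m|u_n'-Bq/2\le\lambda|m|+\sup(\mathcal Mu_n-u_n).$$
Let $n\to\infty$ and then $m\to0$. This gives $\limsup_n\sup u_n'\le\lambda$.

Fix $G>\lambda$ and put $p=G-u_n'$, with $n$ large. By (d), $tp'\le p+Bt^{\gamma-1}$. Gronwall's lemma on a segment of length $t$ gives $p(x+te)\le3p(x)+2Bt^{\gamma-1}$. Let $n\to\infty$ and $G\downarrow\lambda$, and integrate in $t$. ∎

## 4 An optimal strategy

### 4.1 Construction

**Definition 4.1.** A *plan* is a finite sequence $S_0=0,S_1,\dots,S_n$ in which the conditional law of $S_{k+1}-S_k$ is a Borel function of $(S_0,\dots,S_k)$ with values in $M^+\cup\{\delta_0\}$. Its *outcome* is $S=S_n$. We say that $M$ satisfies $(G_\gamma)$ if, for every $\varepsilon>0$, some outcome satisfies $\mathbb ES_+^\gamma<\varepsilon\,\mathbb P(S\le-1)$.

**Lemma 4.2.** *The condition is unchanged if the level $-1$ is replaced by any $-R<0$. In particular it is invariant under dilations of $M$.*

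**Proof.** It suffices to pass from $R$ to $2R$. Choose an outcome $S'$ with $\mathbb E(S')_+^\gamma<\varepsilon p'$, where $p'=\mathbb P(S'\le-R)$. Then choose $S$ with $\mathbb ES_+^\gamma<\varepsilon p'p$, where $p=\mathbb P(S\le-R)$. Run the plan of $S$, and follow it by that of $S'$ if $S\le-R$. The outcome is at most $-2R$ with probability at least $pp'$. The $\gamma$-th moment of its positive part is less than $2\varepsilon pp'$. ∎

**Theorem 4.3.** *In setting (I) or (II), assume Hypotheses 1 and 2, and suppose that $M$ and $\check M$ satisfy $(G_\gamma)$. For every $f\in\mathcal P$ there is $\delta>0$, depending only on the model and $\|f\|$, with the following properties.*

1. *$\rho\in C^{1,1}$ and $|\partial_{x_k}\rho|\le\lambda-\delta$ for every $k$.*
2. *There are a closed set $I$ and a Borel map $r^*$ such that applying $r^*$ whenever the state is in $I$ is optimal from every initial state. This strategy satisfies $\mathbb E\sum_ne^{-\beta\tau_n}\le1/\delta$.*
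3. *Almost surely, no optimal strategy uses a recapitalisation with $|m|<\delta$.*

**Proof.**

1\. Fix $(i,x)$ and a coordinate vector $e$. Put $w(t)=\lambda t-u(i,x+te)+u(i,x)$. This function is nondecreasing and $w(0)=0$. Moreover $w(t)\le-1$ for $t\le-R$, where $R=(2B+1)/\lambda$.

Since $\mathcal Mu=u$, we have $\nu w\ge w$ for $\nu\in M^+$. So $w(S_k)$ is a submartingale for every plan, and (7) yields
$$0\le\mathbb Ew(S)\le3\big(\lambda-u'(i,x)\big)\mathbb ES_++B\,\mathbb ES_+^\gamma-\mathbb P(S\le-R).$$
By Lemma 4.2, choose $S$ with $2B\,\mathbb ES_+^\gamma<\mathbb P(S\le-R)$. Then
$$\lambda-u'(i,x)\ge\frac{\mathbb P(S\le-R)}{6\,\mathbb ES_+}>0,$$
and this bound does not depend on $(i,x)$. The same argument applies to $-e$ and $\check M$. So $|\partial_{x_k}u|\le\lambda-3\delta_1$ for some $\delta_1>0$.

2\. Choose $m_0\in(0,\max_M|m|)$ so that $Bq/2\le\delta_1|m|$ whenever $|m|<m_0$. Call such recapitalisations *small*. Let $v$ be $u$ or $u_n$. At any point where $|\partial_{x_k}v|\le\lambda-2\delta_1$ for all $k$, a small action satisfies
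$$rv-c(r)\le v-\delta_1|m|.\tag{8}$$
The other actions form a compact set on which $c\ge c_0>0$. Let $\mathcal M^*$ be the maximum over them. Put $I=\{u=\mathcal M^*u\}$, and let $r^*$ be a Borel maximiser.

By tightness, $\mathcal M^*u_n\to\mathcal M^*u$ locally uniformly. On a compact set disjoint from $I$, and for large $n$, we thus have both $\mathcal M^*u_n<u_n$ and (8). Hence $\mathcal Mu_n=u_n$ there. Passing to the limit in (c) gives $(\beta-L)u=f$ a.e. outside $I$.

3\. Apply (2), with equality, to $u$ and the strategy defined by $(I,r^*)$. The terms in $g$ and $\Delta$ vanish. Therefore
$$c_0\,\mathbb E\sum_{k<n}e^{-\beta\tau_k}\le\mathbb E\sum_{k<n}e^{-\beta\tau_k}c(r_k)\le\sup f/\beta+2B .$$
So the strategy is admissible, and letting $n\to\infty$ shows that its gain is $u$. Thus $u=\rho$ and the strategy is optimal.

By (3) and (8), a strategy that uses a small action with positive probability earns less than $\rho$. It remains to take $\delta$ small enough. ∎

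### 4.2 Necessity of the criterion

Fix a convex nondecreasing $\psi\le x_+^\gamma$ that equals $x_+^\gamma$ on $(-\infty,1]$, is smooth on $(0,\infty)$, and is affine on $[2,\infty)$. It is comparable to $\min(x_+^\gamma,x_+)$, and
$$x-1\le\psi(x)\le Cx^2,\qquad\psi(x+y)\le C\psi(x)+C|y|^\gamma.\tag{9}$$

For $N\ge1$, define $\ell_N(x)=x-1$ on $[-3,\infty)$, and extend it by $\ell_N'(x)=\min(N,\,1+(-3-x)/A)$ for $x\le-3$. Then $\ell_N'\ge1$ and $|\ell_N''|\le1/A$. Under Hypothesis 2, this gives $\nu\ell_N-\ell_N\ge m-q/(2A)\ge0$ for $\nu\in M^+$. Also $\ell_N(x)\ge-C(1+x^2)$, uniformly in $N$.

**Lemma 4.4.** *Assume Hypotheses 1, 2 and 3(i), and suppose that $M$ fails $(G_\gamma)$. There is $\Lambda$ such that, for every large $N$, some nondecreasing $N$-Lipschitz function $w$ satisfies*
$$\nu w\ge w\ \ (\nu\in M^+),\qquad-\Lambda x_-^\gamma\le w\le\Lambda\psi,\qquad w=\ell_N\text{ on }(-\infty,-3].$$

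**Proof.** No constant in this proof depends on $N$.

1\. By assumption, $\mathbb P(S\le-1)\le C\,\mathbb ES_+^\gamma$ for all outcomes. Given a plan, let $\hat S$ be its outcome when it is stopped on leaving $(-1,1)$. As $\psi(S_k)$ is a submartingale,
$$\mathbb P(\hat S\ge1)\le\mathbb E\psi(\hat S)\le\mathbb E\psi(S).$$
Hypothesis 3(i), applied to the step that crosses the level $1$, gives $\mathbb E\hat S_+^\gamma\le\mathbb E\psi(\hat S)+C\,\mathbb P(\hat S\ge1)$. Applying the assumption to $\hat S$, we get
$$\mathbb P(\min_kS_k\le-1)\le\mathbb P(|\hat S|\ge1)\le C\,\mathbb E\psi(S).\tag{10}$$

2\. Let $\Lambda\ge1$. Let $H$ equal $\ell_N$ on $(-\infty,-3]$, $4(x+2)$ on $[-3,-2]$, and $\Lambda\psi$ on $[-2,\infty)$. Then $H\ge\ell_N+(\Lambda-1)\psi$. For large $N$, the function $H$ is nondecreasing and $N$-Lipschitz.

Put $w_0=H$ and $w_{n+1}=\min_{\nu\in M^+\cup\{\delta_0\}}\nu w_n$. These functions decrease to a nondecreasing $N$-Lipschitz function $w$, with $\ell_N\le w\le H$ and $\nu w\ge w$. Choosing Borel minimisers shows that $w_n(x)=\mathbb EH(x+S)$ for some plan.

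3\. Let $x\in[-1,0]$ and take any plan. Let $T$ be the first $k$ with $S_k\le-1$, and let $E$ be the event that such a $k$ exists. Off $E$, we have $H(x+S)=\Lambda\psi(x+S)$. Since $\ell_N(x+S_k)$ is a submartingale,
$$\mathbb EH(x+S)\ge(\Lambda-1)\,\mathbb E\psi(x+S)+\mathbb E[\ell_N(x+S_T);E].$$
By Hypothesis 3(i), the last term is at least $-C\,\mathbb P(E)$. By (10) and (9), it is therefore at least $-C_1\big(\mathbb E\psi(x+S)+|x|^\gamma\big)$, with $C_1$ independent of $\Lambda$.

Taking $\Lambda\ge1+C_1$ gives $w(x)\ge-\Lambda|x|^\gamma$ on $[-1,0]$. For large $\Lambda$, this bound also holds for $x\le-1$, because $w\ge\ell_N$. Finally $w\ge0$ on $[0,\infty)$ by monotonicity. ∎

The profits below depend on $x$ only through $x_1$, which we write as $x$. Fix $i\in U$. Let $\rho_1$ be the value of the one-dimensional problem in which the technology stays equal to $i$ and only this coordinate is controlled. Then $\rho(i,0)\ge\rho_1(0)$. By Proposition 3.4,
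$$\rho_1\in C^{1,1},\qquad(\beta-L)\rho_1\ge f,\qquad\nu\rho_1-\rho_1\le\lambda|m(\nu)|.\tag{11}$$

**Lemma 4.5.** *(a) Let $D\in C^{1,1}[0,\infty)$ be bounded, with $D'(0)\le0$ and $D''\le C|D'|+a(x)D$ a.e. Suppose that $a\ge0$ and $\liminf_{x\to\infty}a(x)>0$. Then $D(0)\ge0$.*

*(b) Assume Hypothesis 3(ii). Let $v:\mathbb R\to\mathbb R$ be bounded, $\lambda$-Lipschitz and semiconcave, and let $J$ be a nonempty open interval with $0\notin J$. Suppose that:*

- *$(\beta-L)v\ge f+g$ in every technology, where $g\ge0$ is bounded, Borel and positive on $J$;*
- *$\nu v-v\le\lambda|m(\nu)|$ for $\nu\in M\setminus\{\delta_0\}$, with strict inequality outside $J$;*
- *$\rho_1(0)\ge v(0)$.*

*Then no strategy is optimal from $(i,0)$.*

**Proof.** (a) Suppose $D(0)<0$. While $D<0$, we have $D''\le C|D'|$, so $D'$ stays nonpositive by Gronwall's lemma. Hence $D\le D(0)$ everywhere. Near infinity, $p=-D'$ then satisfies $p'\ge c-Cp$ with $c>0$. So $\liminf p>0$, which contradicts boundedness.

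(b) Here $\Delta\ge0$ everywhere, and $\Delta>0$ outside $J$ for every non-null action. An optimal strategy earns at least $v(0)$. By (3), it spends zero time in $J$ and can act only from $J$. But a continuous path from $0$ that reaches a point of $J$ has already spent positive time there. So the strategy never acts. The uncontrolled diffusion spends positive expected time in $J$, a contradiction. ∎

**Proposition 4.6.** *Assume Hypotheses 1–3. If $M$ or $\check M$ fails $(G_\gamma)$, some $f\in\mathcal P$ admits no optimal strategy from $(i,0)$.*

**Proof.** By reflection, assume that $M$ fails. Take $w$ from Lemma 4.4. The constants in steps 1 and 2 do not depend on $N$.

1\. We regularise by a sup-convolution, in the spirit of [14]:
$$\bar w(x)=\max_{|y|\le1}\big(w(x+y)-\kappa|y|^\gamma\big).$$
This function is nondecreasing and $N$-Lipschitz. It satisfies $\nu\bar w\ge\bar w$ for $\nu\in M^+$, and it has slope $N$ near $-\infty$. For large $\kappa$, (9) gives $-\Lambda x_-^\gamma\le\bar w\le C_0\psi$.

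For $x<0$, a maximiser $y$ satisfies $(\kappa-\Lambda)|y|^\gamma\le\Lambda|x|^\gamma$. Choose $\kappa$ so that this forces $|y|\le|x|/10$. If $x\in(-5,0)$, the function
$$s\mapsto w(x+y)-\kappa|x+y-s|^\gamma+\kappa|s|^\gamma$$
is convex near $x$, and it touches $\bar w(s)+\kappa|s|^\gamma$ from below at $x$. So $\bar w+\kappa|\cdot|^\gamma$ is convex on $(-5,0)$. Its left derivative at $0$ vanishes, so $0\le\bar w'\le3\kappa|x|^{\gamma-1}$ on that interval.

On $(-\infty,-4)$, $\bar w$ is a maximum of translates of $\ell_N$, so $\bar w''\ge-1/A$. Altogether,
$$\bar w''\ge-C_2\min(|x|^{\gamma-2},1)\quad\text{on }(-\infty,0).\tag{12}$$

2\. Put $w^\sharp=\min(\bar w,0)+\Lambda'\psi$, with $\Lambda'\ge\max(C_0,C_2)$, and let $\nu\in M^+$. We have $w^\sharp\ge\bar w$, with equality on $(-\infty,0]$. So $\nu w^\sharp\ge w^\sharp$ there.

For $x\ge0$, monotonicity and $\nu\bar w(0)\ge0$ give
$$\nu[\min(\bar w,0)](x)\ge\nu[\min(\bar w,0)](0)\ge-C_0\,\nu\psi(0).$$
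We also have $\nu\psi(x)-\psi(x)\ge c_1\,\nu\psi(0)$ for a constant $c_1>0$, for the following reasons.

- For $x\ge1/2$, the left side is at least $\psi'(1/2)\,m\ge\psi'(1/2)\,q/A$, and $\nu\psi(0)\le Cq$.
- For $0\le x\le1/2$, the function $z\mapsto\psi(x+z)-\psi(x)-\psi'(x)z$ is convex and nonnegative, vanishes at $0$, and is at least $z^\gamma$ on $[0,1/2]$. So it is at least $c_1\psi(z)$ everywhere.

Since $\nu\psi(0)>0$, taking $\Lambda'>C_0/c_1$ gives $\nu w^\sharp>w^\sharp$ on $[0,\infty)$.

3\. Fix $N$ large, with $N>C_2A$ and $N>\Lambda'\psi'(2)$, and put $\varepsilon=\lambda/N$. Let $\psi_1$ be smooth and convex, zero on $(-\infty,1]$, with slope $\lambda-\varepsilon\Lambda'\psi'(2)$ on $[2,\infty)$. Define
$$v(x)=\lambda x-\varepsilon w^\sharp(x)-\psi_1(x).$$
Then $v$ is constant near $\pm\infty$. It satisfies $0\le v'\le\lambda$, $v'(0)=\lambda$ and $v''\le\varepsilon C_2$.

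For $\nu\in M^+$, step 2 gives $\nu v-v\le\lambda m$, strictly on $[0,\infty)$. For $\nu\in M^-$, we have $\nu v-v\le\varepsilon C_2q/2<\lambda|m|$.

4\. The function $Q(x)=\lambda x-\varepsilon\Lambda'\operatorname{sgn}(x)|x|^\gamma$ equals $v$ on $[0,1]$. To the left of $0$, (12) gives $(v-Q)''\le-\varepsilon\Lambda'|x|^{\gamma-2}$, while $v-Q$ and its derivative are $O(|x|^{\gamma-1})$ near $0$. So $(\beta-L)(v-Q)\ge c|x|^{\gamma-2}$ on some interval $(-x_0,0)$, with $c>0$.

Take $B_0$ with $(\beta-L)v\ge1-B_0$. Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ near $0$ and to $0$ on $(-\infty,-x_0]$. In each technology, set
$$f=(\beta-L)v\ \text{ on }[0,\infty),\qquad f=\chi\,(\beta-L)Q-(1-\chi)B_0\ \text{ on }(-\infty,0).$$
Near $0$ we have $f=(\beta-L)Q$, so $f\in\mathcal P$. In setting (II), $Q$ is a polynomial and $f\in C_b^\infty$.

The first condition of Lemma 4.5(b) holds with $J=(-\infty,0)$ and $g=(c\chi|x|^{\gamma-2}+1-\chi)\mathbf 1_J$. The second was proved in step 3. For the third, let $D=\rho_1-v$. It satisfies $(\beta-L)D\ge0$ on $(0,\infty)$ by (11), and $D'(0)\le0$ by Proposition 3.5. Lemma 4.5(a) gives $D(0)\ge0$. ∎

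Theorem 4.3 and Proposition 4.6 together give the main result.

**Theorem 4.7.** *In setting (I) or (II), under Hypotheses 1–3, the following are equivalent.*

1. *For every $f\in\mathcal P$ and every initial state, an optimal strategy exists.*
2. *For every $f\in\mathcal P$, all the conclusions of Theorem 4.3 hold.*
3. *Both $M$ and $\check M$ satisfy $(G_\gamma)$.*

### 4.3 Examples

Throughout this subsection, the technology changes satisfy Hypotheses 1 and 3(ii). In both examples $\check M=M$.

**Lemma 4.8.** *Assume Hypotheses 2 and 3(i). Suppose that for every $\Lambda\ge1$ there is a continuous $\phi\le1$ such that:*

- *$\phi(y)\le-\Lambda\min(|y|^\gamma,|y|)$ for $y\le0$, and $\phi(y)/y^\gamma\to\infty$ as $y\downarrow0$;*
- *for each $y\in(0,3)$, some $\nu\in M^+$ satisfies $\int\phi(y-z)\,\nu(dz)>\phi(y)$.*

*Then $M$ satisfies $(G_\gamma)$.*

**Proof.** Otherwise take $w$ from Lemma 4.4, and take $\phi$ for a sufficiently large $\Lambda$. The function $D(y)=\phi(y)+w(-y)$ is nonpositive outside $(0,3)$ and positive for small $y>0$. So it attains its maximum at some $y\in(0,3)$. For the corresponding $\nu$ we get $\int D(y-z)\,\nu(dz)>D(y)$, which is impossible. ∎

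**Corollary 4.9.** *In Example 2.2, let $z^*=\operatorname{ess\,sup}Z$. Optimal strategies exist for all $f\in\mathcal P$ and all initial states if and only if*
$$\mathbb E(1-Z/z^*)^\gamma\ge1 .$$

**Proof.** Put $F_p(t)=\mathbb E(1-tZ)_+^p$ and $t_*=1/z^*\le1$. The function $F_\gamma$ is convex, with $F_\gamma(0)=1$ and $F_\gamma'(0)=-\gamma$.

1\. Suppose $F_\gamma(t_*)\ge1$. By convexity, $F_\gamma(t)-1\ge c(t-t_*)$ for $t>t_*$, with $c>0$. By Lemma 4.2 we may assume $\bar a\ge6$.

Let $R=3(1+2\|Z\|_\infty)$ and $0<p<\gamma$. Put $\phi(y)=\min(y/R,1)^p$ for $y\ge0$, and $\phi(y)=-\Lambda|y|^\gamma$ for $y\le0$. If $y\in(0,3)$, $t\in(t_*,2)$ and $F_p(t)>1$, then
$$\mathbb E\phi(y-tyZ)-\phi(y)\ge y^\gamma\Big[R^{-\gamma}\big(F_p(t)-1\big)-\Lambda\big(z^*(t-t_*)\big)^\gamma\Big].$$
Choose $t$ close to $t_*$, and then $p$ close to $\gamma$. The bracket is positive, so Lemma 4.8 applies.

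2\. Suppose $F_\gamma(t_*)<1$. Then there is $t_0>0$ with
$$F_\gamma(t_0)\le1,\qquad\mathbb P(t_0Z>1)>0.\tag{13}$$
Put $w(x)=\Lambda x_+^\gamma-x_-^\gamma$. Using only (13), $\mathbb EZ=1$ and $\mathbb E|Z|^3<\infty$, we show that for large $\Lambda$,
$$\mathbb Ew(x+aZ)\ge w(x)\quad\text{for all }x\in\mathbb R,\ a\ge0.\tag{14}$$

For $x\ge0$, we have $(x+z)_+^\gamma\ge x^\gamma+\gamma x^{\gamma-1}z+z_+^\gamma$ and $(x+z)_-\le z_-$. So it suffices that $\Lambda\,\mathbb EZ_+^\gamma\ge\mathbb EZ_-^\gamma$.

For $x<0$, scale to $x=-1$. The claim becomes $F_\gamma(a)-1\le\Lambda\,\mathbb E(aZ-1)_+^\gamma$. For $a\le t_0$, the left side is nonpositive. For $a\ge t_0$, it is at most $a^\gamma\,\mathbb E(1/t_0+|Z|)^\gamma$, while the right side is at least $\Lambda a^\gamma\,\mathbb E(Z-1/t_0)_+^\gamma$. This proves (14).

Hence every outcome satisfies $\mathbb P(S\le-1)\le\mathbb ES_-^\gamma\le\Lambda\,\mathbb ES_+^\gamma$, and $(G_\gamma)$ fails. ∎

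If an order is reversed with probability $\pi_0<1/2$, then $Z=\pm(1-2\pi_0)^{-1}$ and the condition reads $2^\gamma\pi_0\ge1$. This gives the thresholds $1/4$ and $1/8$.

**Corollary 4.10.** *In Example 2.3, optimal strategies exist for all $f\in\mathcal P$ and all initial states if and only if $1/2<\theta<1$.*

**Proof.** Let $Z_0$ be a standard normal variable.

1\. *Case $1/2<\theta<1$.* Put $\zeta=2-1/\theta\in(0,1)$. For small $t>0$, let $\kappa=32s_0^{-1/\theta}t^{-\zeta}/(1-\zeta)$. Let $\phi$ be continuous, equal to $-\Lambda y^2$ for $y\le0$, constant for $y\ge6$, and such that
$$\phi'(y)=\tfrac16\exp\big(\kappa(y^{1-\zeta}-6)\big)\quad\text{on }(0,6).$$

Fix $y\in(0,3)$. The remainder $E(z)=\phi(y-z)-\phi(y)+\phi'(y)z$ is at least $-\Lambda z^2$ for all $z$. It is nonnegative for $|z|\le y$, because $\phi$ is convex on $[0,6]$. Bounding $\phi''$ from below on $[y,2y]$ gives
$$E(z)\ge\tfrac14\kappa(1-\zeta)y^{-\zeta}\phi'(y)z^2\quad\text{for }-y\le z\le0.$$

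Choose $\nu\in M^+$ with standard deviation $s=ty$. Its mean is $m=s_0^{-1/\theta}s^{2-\zeta}$, so $m/s\to0$ uniformly in $y$ as $t\to0$. For small $t$,
$$\int_{-y}^0z^2\,d\nu\ge s^2/4,\qquad\int_{|z|>y}z^2\,d\nu\le s^2e^{-1/t},\qquad m\ge s^2 .$$
Therefore
$$\int\phi(y-z)\,\nu(dz)-\phi(y)\ge\phi'(y)(-m+2m)-\Lambda s^2e^{-1/t}\ge s^2\big(\tfrac16e^{-6\kappa}-\Lambda e^{-1/t}\big).$$
This is positive for small $t$, because $\kappa=O(t^{-\zeta})$. Lemma 4.8 gives $(G_\gamma)$.

2\. *Case $\theta\ge1$.* Here $s\le\bar s\,m$ on $M^+$, for a constant $\bar s$. So $m+sZ_0\ge(s/\bar s)Z$, with $Z=1+\bar sZ_0$. This $Z$ satisfies (13) for small $t_0$. Since the function $w$ in (14) is nondecreasing, $\nu w\ge w$ for all $\nu\in M^+$. So $(G_\gamma)$ fails, and Proposition 4.6 applies.

3\. *Case $\theta<1/2$.* Take $f=\arctan x_1$. Mollify the last inequality in (11), expand by Taylor's formula, divide by $m^{2\theta}$ and let $m\downarrow0$. This gives $\rho_1''\le0$. So the bounded function $\rho_1$ is constant, and (11) gives $\rho_1\ge\pi/(2\beta)$. Every strategy earns strictly less.

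4\. *Case $\theta=1/2$.* Put $a=s_0^2/2$. The same expansion gives $\rho_1'+a\rho_1''\le\lambda$ for any profit. Take $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,0]$. Let $v$ solve $v'+av''=\lambda\chi$ and vanish near $-\infty$. It is bounded, with $0\le v'\le\lambda$, so $\pm v'+av''\le\lambda\chi$.

A law $\nu\in M^\pm$ is the law at time $|m|$ of the diffusion with generator $\pm\partial+a\partial^2$. Since $\chi$ has compact support, Dynkin's formula gives $\nu v-v<\lambda|m|$.

Let $f=(\beta-L)v-g$, where $g\ge0$ is smooth and positive exactly on $J=(-1,0)$. Then $D=\rho_1-v$ satisfies $D'+aD''\le0$ on $J$, and $(\beta-L)D\ge0$ elsewhere. Lemma 4.5(a), applied to $D(x)$ or to $D(-x)$, gives $D(0)\ge0$. Lemma 4.5(b) concludes. ∎

## 5 Comparison of hypotheses

Hypothesis 7 of Lepeltier and Marchal [16] bounds the cost from below. Our recapitalisation cost has no such bound. Under $(G_\gamma)$, a lower bound on the cost of the actions actually used is a conclusion of Theorem 4.3.

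Their Hypotheses 5 and 6, stability under composition and strict subadditivity, exclude simultaneous impulses. We impose neither. We allow simultaneous impulses and prove that the optimal strategy uses finitely many.

Amami [1] assumes weak compactness of the kernels, a strong Feller property, bounded continuous data, and further conditions involving the strategies and the value function. The strategies considered there also differ from ours.

For the strategies of Definition 2.1, the conditions on the data do not suffice. Take $Z$ uniform on $[0,2]$ in Example 2.2. The kernels form a compact set, and every non-null kernel is strong Feller. The cost is the mean of the bounded continuous function $\lambda\min(|y-x|,2\bar a)$. Yet Corollary 4.9 provides a bounded Lipschitz profit with no optimal strategy. Smoothing is therefore not enough: the noise must be able to move the firm against the direction of its order.

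Our framework is narrower than those of [1] and [16] in other respects. We need uniform ellipticity, jump laws that do not depend on $x$, and proportional recapitalisation costs. Boundedness of the profit is used in an essential way in step 1 of Theorem 4.3.

## 6 Conclusion

Under Hypotheses 1–3, in both settings, the existence of optimal impulse strategies for all profits is decided by a gambling property of the jump laws. The answer depends on the regularity of the profits. It does not depend on the drift, the volatility, the discount rate, the price $\lambda$ or the technology changes.

When the property holds, the firm acts as if it paid a fixed cost, although it could split its orders for free. When it fails, some profit admits no optimal impulse strategy. Variable coefficients in several dimensions, and noise transverse to the intended move, are not covered here.
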